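# COMPARING STEPLENGTHS IN SIMPLIFIED MONOTONE NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Simplified Newton iterations with updating steplengths $p<q$ are compared under the hypotheses of the monotone Newton theorem, with isotone Jacobian matrix. For $C^1$, Hölder, $C^\infty$ and analytic systems, we determine the least $R$ such that $Rk+O(1)$ cycles of length $p$ always give an upper iterate at least as good as that given by $k$ cycles of length $q$. It follows that the upper sequence with steplength $p$ is eventually at least as good, step for step, on all systems with Lipschitz Jacobian if and only if $q\ge 2p$. The threshold is the same for $C^\infty$ systems, and it disappears for analytic ones. The comparison holds at every step on all systems if and only if $p$ divides $q$; this corrects a published statement. Finally, if the Jacobian at the root is irreducible, accurate partial elimination can at most halve the number of cycles of the upper sequence, up to an additive constant, and this is sharp.

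## 1. INTRODUCTION.

Under the hypotheses of the monotone Newton theorem (See [8]), a root of $Fy=0$ is enclosed between a decreasing Newton sequence and an increasing Fourier sequence. The enclosure persists if the Jacobian matrix is updated only once in each cycle of $p$ steps; following Abdel Masih and Milaszewicz [1], we call $p$ the steplength. With a Lipschitz Jacobian, the order per cycle is at least $p+1$ (See [9] and [10] and, for the monotone case, [11] and [1]). The usual criteria for choosing $p$ rest on this order (See [2]) or, in optimization, on worst case complexity bounds (See [3] and [12]). They do not tell which of two steplengths does better on one and the same system. In the monotone context the iterates themselves can be compared, as has been done for different methods in [5], for different starting points in [6], and for original and reduced systems in [7] and [1].

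The closest earlier statement is Theorem 2.5 in [1], according to which the smaller of two steplengths $p<q$ gives the narrower enclosure after any number of steps. We shall see that this is valid for all systems only when $p$ divides $q$. Otherwise the $q$-sequence sometimes has the more recent Jacobian, and the induction proposed there breaks down; the main theorem of [1] is not affected. Since $(p+1)^{1/p}>(q+1)^{1/q}$, one might expect the failure to be transient. It need not be: there is a $C^\infty$ scalar equation with a simple root on which updating every 9 steps takes asymptotically 1.8 times as many steps as updating every 10.

We therefore ask how many cycles of length $p$ are needed, in the long run, to replace each cycle of length $q$. The exact worst case answer is obtained in Sections 3 and 4. It depends on the smoothness of $F$ but not on the dimension, it holds componentwise, and it requires neither irreducibility nor nondegeneracy of higher derivatives. In Section 5 the same methods give, for irreducible systems, a sharp limit to the acceleration of the upper sequence by elimination established in [1]. The additive constants in these results depend on the system.

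## 2. THE SIMPLIFIED NEWTON-FOURIER ITERATIONS.

Let $F:D\subset\mathbb R^n\to\mathbb R^n$ be continuously differentiable on an open set containing the nonempty order interval $\langle x^0,y^0\rangle$. The following hypotheses are in force throughout.

**(H)** $Fx^0\le0\le Fy^0$; on $\langle x^0,y^0\rangle$, $F'$ is isotone and its values are nonsingular M-matrices (nonpositive off the diagonal, with nonnegative inverse).

Then $F$ has exactly one root $y^*$ in the interval (See [8]). After a translation, we suppose that $y^*=0$. Set
$$T_uy:=y-F'(u)^{-1}Fy .$$
The Newton-Fourier (N-F) iterates with steplength $p$ start from $x_p(0):=x^0$, $y_p(0):=y^0$, and are given by
$$y_p(N+1):=T_uy_p(N),\qquad x_p(N+1):=T_ux_p(N),\qquad u:=y_p(p\lfloor N/p\rfloor).$$
The iterates after $k$ cycles are denoted by $y_p^k:=y_p(kp)$ and $x_p^k:=x_p(kp)$. It is known that $y_p(N)\downarrow0$, $x_p(N)\uparrow0$ and $Fx_p(N)\le0\le Fy_p(N)$ (See Theorem 2.3 in [1]). Let
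$$S:=\{y\in\langle0,y^0\rangle : Fy\ge0\}.$$
The next lemma collects arguments that are already used in [1].

**LEMMA 2.1.** *Let $0\le v\le u\le y^0$.*

*(i) If $y\in S$ and $y\le u$, then $T_uy\in S$ and $T_uy\le y$.*

*(ii) If $y,z\in S$, $z\le y\le u$ and $z\le v$, then $T_vz\le T_uy$.*

*(iii) If $x^0\le x\le z\le0$ and $Fz\le0$, then $T_ux\le T_vz$.*

PROOF: The map $T_u$ is isotone on $\langle x^0,u\rangle$, where its derivative $F'(u)^{-1}(F'(u)-F'(\cdot))$ is nonnegative. In (i) we thus have $0=T_u0\le T_uy\le y$, and
$$FT_uy\ge Fy-F'(u)(y-T_uy)=0.$$
Moreover,
$$F'(v)^{-1}-F'(u)^{-1}=F'(v)^{-1}(F'(u)-F'(v))F'(u)^{-1}\ge0 .$$
Hence $T_vz\le T_uz\le T_uy$ in (ii), and $T_ux\le T_uz\le T_vz$ in (iii).

Consequently, the cycle $\Phi_p(u):=T_u^{\,p}u$ is an isotone map of $S$ into itself, and
$$\Phi_p^j(u)\le\Phi_{jp}(u),\qquad \Phi_{p+1}(u)\le\Phi_p(u)\le u .\tag{2.1}$$
From now on $p<q$. By (2.1),
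$$y_p^j\le y_q^k\qquad\text{if}\quad j\ge\lceil q/p\rceil k.\tag{2.2}$$

**THEOREM 2.2.** *The inequalities*
$$x_q(N)\le x_p(N),\qquad y_p(N)\le y_q(N)\tag{2.3}$$
*hold for every $N$ and every system satisfying (H) if and only if $p$ divides $q$.*

PROOF: Let $p$ divide $q$, and suppose that (2.3) holds up to $N$. Then
$$y_p(p\lfloor N/p\rfloor)\le y_q(p\lfloor N/p\rfloor)\le y_q(q\lfloor N/q\rfloor),$$
and Lemma 2.1 gives (2.3) for $N+1$. A quadratic counterexample for each remaining pair $p,q$ is given in Section 6.

## 3. SMOOTHNESS AND THE COMPARISON OF STEPLENGTHS.

Let $\alpha=m+\gamma$, with $m\ge0$ an integer and $0<\gamma\le1$. We say that $F$ is *of class $\alpha$* if $F'$ has $m$ derivatives, those of order $m$ being Hölder continuous with exponent $\gamma$ on $\langle x^0,y^0\rangle$. Thus class 1 means that $F'$ is Lipschitz. Class 0 means $C^1$ and class $\infty$ means $C^\infty$. For $0\le\alpha<\infty$ define
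$$\lambda_0:=0,\qquad\lambda_{j+1}:=\lambda_j+p\max(1,\alpha\lambda_j),\qquad\kappa_\alpha:=\min\{j:\lambda_j\ge q\}.$$
Note that $2\le\kappa_\alpha\le\kappa_0=\lceil q/p\rceil$, and that $\kappa_\alpha=2$ for $\alpha\ge q$. Accordingly, we set $\kappa_\infty:=2$ and
$$\rho:=\frac{\log(q+1)}{\log(p+1)},\qquad R_\alpha:=\max(\kappa_\alpha,\rho).$$
For instance, $R_1=1+\lceil\log(q/p)/\log(p+1)\rceil$.

**THEOREM 3.1.** *Let $F$ satisfy (H). Take $R:=R_\alpha$ if $F$ is of class $\alpha\in[0,\infty]$, or $R:=\rho$ if $F$ is analytic. Then there is a constant $C$ such that*
$$y_p^j\le y_q^k\qquad\text{whenever}\quad j\ge Rk+C.\tag{3.1}$$

The proof requires lower bounds for the error, which are supplied by two lemmas. We use the maximum norm. We write $a\lesssim b$ if $a\le Lb$ for a constant $L$ independent of the points and iteration indices involved, and $a\asymp b$ if also $b\lesssim a$.

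Let $A:=F'(0)$. An index $i$ *depends on* $l$ if $i=l$ or there is a chain of nonzero entries $A_{ii_1},A_{i_1i_2},\dots,A_{i_sl}$. The matrix $A$ is irreducible if every index depends on all the others.

**LEMMA 3.2.** *If $i\ne l$ and $A_{il}=0$, then $\partial_lf_i=0$ on $\langle0,y^0\rangle$. Furthermore, there is $c\in(0,1]$ such that $y_i\ge cy_l$ whenever $y\in S$ and $i$ depends on $l$.*

PROOF: The first statement follows from $A_{il}\le\partial_lf_i\le0$. The matrix $M:=\int_0^1F'(sy^0)\,ds$ has positive diagonal and nonpositive off-diagonal entries, and $M_{il}<0$ if $A_{il}<0$. For $y\in S$,
$$My\ge\int_0^1F'(sy)y\,ds=Fy\ge0 .$$
Hence $M_{ii}y_i\ge|M_{il}|y_l$, and it only remains to follow the chain.

Let $\Delta(y):=F'(y)-A$, let $\delta(y)$ be the sum of the entries of $\Delta(y)$, and put
$$\omega(t):=\delta(ty^0),\qquad0\le t\le1.$$
For any $u,y\in\langle x^0,y^0\rangle$ we have
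$$F'(u)T_uy=\int_0^1(\Delta(u)-\Delta(sy))\,y\,ds.\tag{3.2}$$
If $u,y\in S$ and $y\le u$, then $0\le\Delta(sy)\le\Delta(u)$, so that
$$\|T_uy\|\lesssim\delta(u)\|y\|.\tag{3.3}$$
If in addition $A$ is irreducible, then adding the components of (3.2) and using Lemma 3.2 gives
$$\|T_uy\|\gtrsim\|y\|\int_0^1(\delta(u)-\delta(sy))\,ds.\tag{3.4}$$

**LEMMA 3.3.** *Let $A$ be irreducible.*

*(i) Suppose that $0<\alpha<\infty$, $\omega(t)\lesssim t^\alpha$, and that $\kappa:=\kappa_\alpha$ satisfies $\kappa p<q$. Then, for all sufficiently small $u\in S$,*
$$\|\Phi_p^\kappa(u)\|\lesssim\|u\|^\alpha\,\|\Phi_q(u)\|.$$

*(ii) Suppose that $\omega(t)\asymp t^r$ with $r>0$. Then $\|T_uy\|\asymp\|u\|^r\|y\|$ for $y\le u$ in $S$. In particular, $\|\Phi_p(u)\|\asymp\|u\|^{1+pr}$, and likewise for $q$.*

PROOF: We may suppose that $y^0\neq0$, so that all its components are positive. Comparison with multiples of $y^0$ shows that $\delta(y)\lesssim\|y\|^\alpha$ on $\langle0,y^0\rangle$ in (i). In (ii) it gives $\delta(y)\lesssim\|y\|^r$ on $\langle0,y^0\rangle$ and, by Lemma 3.2, $\delta(y)\asymp\|y\|^r$ on $S$.

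(i) Put $d:=\delta(u)$ and $z_j:=\Phi_p^j(u)$, and suppose that $d\le1$ and $\|u\|\le1$. If $d=0$, then $z_1=0$ and there is nothing to prove. Otherwise, from
$$\|z_{j+1}\|\lesssim\delta(z_j)^p\|z_j\|,\qquad\delta(z_j)\lesssim\min(d,\|z_j\|^\alpha),$$
we get inductively $\|z_j\|\lesssim\|u\|d^{\lambda_j}$ for $j\le\kappa$. Since $\lambda_\kappa\ge q>\kappa p$, there is a first $h<\kappa$ with $\alpha\lambda_h>1$, and $\lambda_h=hp$. For $h\le j<\kappa$ we have $\delta(z_j)\lesssim\|u\|^\alpha d^{\alpha\lambda_j}$. Therefore, by (2.1),
$$\|z_\kappa\|\lesssim\|u\|^\alpha d^{\lambda_\kappa-\lambda_h}\|z_h\|\le\|u\|^\alpha d^{\,q-hp}\|\Phi_{hp}(u)\|.$$
On the other hand, for $t\ge hp$, (3.3) gives
$$\delta(\Phi_t(u))\lesssim\|u\|^\alpha d^{\alpha hp}\le\|u\|^\alpha d .$$
Thus $\delta(\Phi_t(u))\le d/2$ if $u$ is small, and (3.4) yields $\|\Phi_{t+1}(u)\|\gtrsim d\,\|\Phi_t(u)\|$. Hence $\|\Phi_q(u)\|\gtrsim d^{\,q-hp}\|\Phi_{hp}(u)\|$, which proves (i).

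(ii) Since $\delta(sy)\lesssim s^r\delta(u)$, the nonnegative integrand in (3.4) is at least $\delta(u)/2$ on a fixed interval of values of $s$. The conclusion follows from (3.3) and (3.4).

We now pass from irreducible blocks to the whole system. An induction over such blocks is also used in [4], for Newton's method on positive polynomial systems.

PROOF OF THEOREM 3.1: If $\alpha=\infty$, replace it by $q$; this does not change $R$. By (2.2) we may suppose that $R<\lceil q/p\rceil$. For a system of class $\alpha$, this implies that $\alpha>0$ and that $\kappa:=\kappa_\alpha$ satisfies $\kappa p<q$; we put $\beta:=\min(\alpha,1)$. In the analytic case we put $\kappa:=\beta:=1$. In either case $\kappa\le R$. Also, $T_uy$ is Lipschitz in $y$ and $\beta$-Hölder in $u$, so that $\Phi_p$ is $\beta$-Hölder on $S$.

We argue by induction on $n$. Fix an index $i$. Among the indices on which $i$ depends, let $K$ consist of those that depend on $i$, and $U$ of the others. By Lemma 3.2, the equations numbered by $U$, as well as those numbered by $K\cup U$, involve only their own unknowns on $\langle0,y^0\rangle$. They form systems satisfying (H), with lower starting point 0, whose upper iterates are the corresponding components of the original ones. We may therefore suppose that $K\cup U$ contains all the indices, and that (3.1) holds on $U$ with a constant $C_U\ge0$. The set $U$ may be empty. It remains to prove (3.1) on $K$.

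Put $Y_k:=\|y_q^k\|$. By (2.2), it suffices to consider large $k$, and we may suppose that no $Y_k$ vanishes. Lemma 3.2 and (3.3) give
$$(y_q^k)_l\ge cY_k\quad(l\in K),\qquad Y_{k+1}\lesssim Y_k^{1+\beta}.\tag{3.5}$$

For $y\in S$, let $\hat y:=(y_K,0)$ be obtained by setting the components in $U$ to zero. Then $\hat y\le y$, and $\hat y\in S$ because $F_U\hat y=0$ and $F_K\hat y\ge F_Ky$. The iterates starting from $\hat y$ vanish on $U$. On $K$ they are the iterates of the system $F_K(\cdot,0)$, which satisfies (H) on $\langle0,y_K^0\rangle$ and has irreducible Jacobian at the root. Let $\omega$ now refer to this system. By Taylor's formula, one of the following two cases occurs.

*Case 1: $\omega(t)\lesssim t^\alpha$ or, in the analytic case, $\omega\equiv0$.* By Lemma 3.3(i), or by (3.3) if $\omega\equiv0$, there are $\varepsilon_k\to0$ such that
$$\|\Phi_p^\kappa(\hat y_q^k)\|\le\varepsilon_k\|\Phi_q(\hat y_q^k)\|\le\varepsilon_kY_{k+1}$$
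for large $k$. Fix an integer $\nu$ with $(1+\beta)^{\nu-1}\beta^\kappa>1$. Suppose that $z\in S$ satisfies
$$z_K\le(y_q^k)_K,\qquad\|z_U\|\le Y_{k+\nu}.\tag{3.6}$$
The map $\Phi_p^\kappa$ is isotone and $\beta^\kappa$-Hölder. Comparing $z$ with $\hat z\le\hat y_q^k$, we get
$$\|\Phi_p^\kappa(z)\|\le\varepsilon_kY_{k+1}+O\big(Y_{k+\nu}^{\beta^\kappa}\big)=o(Y_{k+1}),$$
uniformly in $z$. By (3.5) there is $k_0$ such that, for $k\ge k_0$, (3.6) implies $\Phi_p^\kappa(z)\le y_q^{k+1}$ on $K$.

Choose an integer $J\ge\max(R\nu+C_U,\lceil q/p\rceil k_0)$ and set $j_k:=\lceil Rk\rceil+J$. The point $z=y_p^{j_k}$ satisfies the second condition in (3.6) for every $k$. It satisfies the first one for $k=k_0$, by (2.2). Since $j_{k+1}\ge j_k+\kappa$, it does so inductively for all $k\ge k_0$. This gives (3.1) on $K$.

*Case 2: $\omega(t)\asymp t^r$ for an integer $r\ge1$, with $r<\alpha$ or $F$ analytic.* Here $\beta=1$. Put $P:=1+pr$ and $Q:=1+qr$. The convex function $(1+pt)^\rho$ agrees with $1+qt$ at $t=0$ and $t=1$, whence $Q\le P^\rho\le P^R$.

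Let $Z_j:=\|y_p^j\|$ and $V_j:=\|(y_p^j)_U\|$. Lemma 3.3(ii), the Lipschitz continuity of $\Phi_p$, the inequality $y_q^{k+1}\ge\Phi_q(\hat y_q^k)$ and (3.5) give a constant $L\ge1$ such that
$$Z_{j+1}\le L\max(Z_j^P,V_j),\qquad Y_{k+1}\ge Y_k^Q/L .$$
With $b(k):=Y_k/L$, it follows that
$$LZ_{j+1}\le\max\big((LZ_j)^P,L^2V_j\big),\qquad b(k+1)\ge b(k)^Q.\tag{3.7}$$
Take $k_0$ such that $Y_k<1$ and $Y_{k+1}\le\min(c,L^{-3})Y_k$ for $k\ge k_0$. Extend $b$ to real $s\ge k_0$ by interpolating $\log\log(1/b)$ linearly. Then $b$ is nonincreasing and
$$b(s+1/R)\ge b(s)^{Q^{1/R}}\ge b(s)^P.$$

Choose an integer $J\ge R(k_0+3)+C_U$ with $LZ_J\le b(k_0)$. We claim that
$$LZ_{J+l}\le b(k_0+l/R),\qquad l=0,1,\dots$$
Assume this for $l$, and let $s:=k_0+(l+1)/R$ and $k:=\lceil s\rceil$. Then $(LZ_{J+l})^P\le b(s)$. Moreover $J+l\ge R(k+1)+C_U$, so that
$$L^2V_{J+l}\le L^2Y_{k+1}\le b(k)\le b(s).$$
By (3.7) the claim holds for $l+1$.

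Finally, if $k\ge k_0$ and $l\ge R(k+1)$, the claim yields $Z_{J+l}\le Y_{k+1}\le cY_k$. Together with (3.5), this gives (3.1) on $K$.

In terms of single steps, the comparison extends to the lower sequences as follows.

**COROLLARY 3.4.** *With $F$ and $R$ as in Theorem 3.1, let $\sigma:=pR/q$. There is an integer $C'$ such that*
$$y_p(N')\le y_q(N)\quad\text{if } N'\ge\sigma N+C',$$
$$x_p(N')\ge x_q(N)\quad\text{if } N'\ge\max(1,\sigma)N+C'.$$

PROOF: Take $C\ge0$ in (3.1) and $C'\ge p(R+C+1)$. If $N'\ge\sigma N+C'$, then $\lfloor N'/p\rfloor\ge R\lceil N/q\rceil+C$, whence
$$y_p(N')\le y_p^{\lfloor N'/p\rfloor}\le y_q(N)\le y_q^{\lfloor N/q\rfloor}.$$
This proves the first statement, and it also compares the points at which the Jacobians are evaluated. The function $\pi(N):=\lceil\max(1,\sigma)N\rceil+C'$ is strictly increasing, so Lemma 2.1(iii) gives $x_q(N)\le x_p(\pi(N))$ by induction.

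## 4. SHARPNESS OF THE COMPARISON.

The extremal equations are scalar, with a derivative shaped like a staircase. The $p$-sequence will descend exactly one stair per cycle.

Let $\chi$ be a nondecreasing $C^\infty$ function, equal to 0 on $(-\infty,1]$ and to 1 on $[1.2,\infty)$. Fix $\theta\in(0,1/4]$ such that
$$(1+2\theta)^{-p}\ge0.9,\qquad1.2\,(1-\theta)^{-p}\le1.3 .$$
Consider sequences satisfying
$$a_0=s_0=1,\qquad0<a_{i+1}\le\theta a_i,\qquad s_{i+1}=0.7\,s_ia_i^p,$$
and define
$$f(y):=y+\int_0^y\delta(s)\,ds,\qquad\delta(s):=\sum_{i\ge1}a_i\chi(s/s_i).\tag{4.1}$$
Then (H) holds with $x^0=-1$ and $y^0=1$. On the interval $B_i:=[1.2s_i,s_{i-1}]$, the function $\delta$ has the constant value $d_i:=\sum_{l\ge i}a_l$, and
$$a_i\le d_i\le a_i/(1-\theta)\le2a_i\le2\theta.$$

**LEMMA 4.1.** *For the function (4.1), $y_p^j\in B_{j+1}$ and $|x_p^j|\ge s_{j+1}$ for all $j$. Moreover, if $0\le u\le s_{i-1}$, then*
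$$\Phi_p(u)\le1.3\,s_ia_i^p,\qquad\Phi_q(u)\le(2a_i)^q.\tag{4.2}$$

PROOF: For $u\in B_i$ and $0\le y\le u$,
$$T_uy=\frac1{1+d_i}\int_0^y(d_i-\delta(s))\,ds .$$
The integrand lies in $[0,d_i]$, is at least $a_i$ on $[0,s_i]$, and vanishes on $B_i$. Thus
$$\frac{a_is_i}{1+d_i}\le T_uu\le1.2\,d_is_i\le s_i,$$
and each further step multiplies the iterate by a factor between $a_i/(1+d_i)$ and $d_i$. This proves (4.2) on $B_i$, and hence on $[0,s_{i-1}]$ by isotonicity. It also gives
$$1.2\,s_{i+1}\le0.9\,s_ia_i^p\le\Phi_p(u)\le s_i,$$
so that $\Phi_p(B_i)\subset B_{i+1}$. Note that $y^0\in B_1$.

For $x\le0$ we have $T_ux=x\,\delta(u)/(1+\delta(u))$. Therefore $|x_p^j|\ge\prod_{i=1}^j(0.9\,a_i^p)\ge s_{j+1}$.

**THEOREM 4.2.** *For each $\alpha\in[0,\infty]$ there is a scalar equation of class $\alpha$, satisfying (H), such that with $\kappa:=\kappa_\alpha$*
$$x_p^{\kappa k-1}<x_q^k,\qquad y_q^k<y_p^{\kappa k-1},\qquad k=1,2,\dots\tag{4.3}$$
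*In none of the classes of Theorem 3.1 can $R$ be replaced by a smaller number, even for $n=1$.*

PROOF: Let $\alpha_i:=\alpha$ if $\alpha<\infty$, and $\alpha_i:=i$ otherwise. We shall have
$$a_i\le\min(\theta a_{i-1},\theta^is_i^{\alpha_i}).\tag{4.4}$$
For finite $\mu\ge0$, the Hölder norm of order $\mu$ of $a_i\chi(\cdot/s_i)$ is $O(a_is_i^{-\mu})$. Hence (4.4) ensures that $f$ is of class $\alpha$.

The $a_i$ are chosen in groups of $\kappa$. The $k$-th group begins at $i=(k-1)\kappa+1$, when $s_i$ is already determined. Leave $a:=a_i$ free, and define the other members of the group by equality in (4.4). For finite $\alpha$, induction on $j$ shows that, as $a\to0$,
$$s_{i+j}\asymp a^{\lambda_j},\qquad a_{i+j}\asymp a^{\max(1,\alpha\lambda_j)},\qquad0\le j<\kappa,$$
with constants that here depend on the preceding groups. Thus $s_{k\kappa}\asymp a^{\lambda_{\kappa-1}}$, where $\lambda_{\kappa-1}<q$. For $\alpha=\infty$ we have directly $s_{k\kappa}=s_{i+1}\asymp a^p$. In both cases $a$ can be fixed so small that (4.4) holds and
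$$(2a)^q<s_{k\kappa}.$$

Suppose that $y_q^{k-1}\le s_{(k-1)\kappa}=s_{i-1}$, as is the case for $k=1$. Then (4.2) gives $y_q^k<s_{k\kappa}$, and also $|x_q^k|\le d_i^q<s_{k\kappa}$. These inequalities therefore hold for all $k$, and Lemma 4.1 yields (4.3). In particular, (3.1) cannot hold for this equation with $R<\kappa_\alpha$.

Finally, take the analytic function $f(y)=y+y^2$ on $[-1/4,1]$. Lemma 3.3(ii), with $r=1$, implies that $\log(1/y_p^j)\asymp(p+1)^j$ and $\log(1/y_q^k)\asymp(q+1)^k$ for large $j$ and $k$. Here (3.1) cannot hold with $R<\rho$.

We can now determine what remains of (2.3) for large $N$.

**THEOREM 4.3.** *Let $p<q$ and $\alpha\in[0,\infty]$. For systems satisfying (H), the following statements hold.*

*(i) If $p\kappa_\alpha\le q$ and $F$ is of class $\alpha$, then $y_p(N)\le y_q(N)$ for all large $N$. Also, there is $C'$ such that $x_q(N)\le x_p(N+C')$ for all $N$.*

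*(ii) If $p\kappa_\alpha>q$, there is a scalar equation of class $\alpha$ for which both inequalities in (2.3) are strictly reversed for all large $N$.*

*(iii) For $1\le\alpha\le\infty$, the condition $p\kappa_\alpha\le q$ is equivalent to $q\ge2p$.*

*(iv) If $F$ is analytic, the conclusions of (i) hold for all $p<q$. If in addition $F'(y^*)$ is irreducible, both inequalities in (2.3) hold for all large $N$.*

PROOF: (i) If $p\kappa_\alpha=q$, Theorem 2.2 applies. Otherwise $\sigma<1$, because $p\rho<q$ by the strict decrease of $\log(1+t)/t$. Corollary 3.4 then applies.

(ii) For large $N$ and $k:=\lfloor N/q\rfloor$, we have $qk\le N\le p(\kappa_\alpha k-1)$. The assertion follows from (4.3).

(iii) Necessity follows from $\kappa_\alpha\ge2$. Sufficiency is clear if $p=1$ or $\alpha=\infty$. Otherwise $m:=\lfloor q/p\rfloor\ge2$ satisfies
$$\lambda_m\ge p(p+1)^{m-1}\ge p(m+1)>q,$$
so that $\kappa_\alpha\le m$.

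(iv) The first statement follows as in (i). Let now $A$ be irreducible. If $\omega\equiv0$, all the Jacobians used equal $A$, and the two lower sequences coincide. If some $x_q(N)$ vanishes, the first statement suffices. In the remaining case $y^0$ has positive components and $\omega(t)\asymp t^r$ for an integer $r\ge1$. Let $P:=1+pr$ and $Q:=1+qr$.

The bound $\|\Delta(z)\|\lesssim\|z\|^r$ holds on $\langle0,y^0\rangle$. Hence the Taylor terms of $\Delta$ of degree less than $r$ vanish, and the bound holds on $\langle x^0,y^0\rangle$. By (3.2), $W_j:=\max(\|x_p^j\|,\|y_p^j\|)$ satisfies $W_{j+1}\lesssim W_j^P$. Thus, for some $c_1>0$ and all large $j$,
$$\|x_p^j\|\le\exp(-c_1P^j).$$

A lower iterate $x$ satisfies $A(-x)\ge-Fx\ge0$. As in Lemma 3.2, all the components of $-x$ are then $\gtrsim\|x\|$. For $u\in S$, (3.2) gives $F'(u)(-T_ux)\ge\Delta(u)(-x)$, whence $\|T_ux\|\gtrsim\|u\|^r\|x\|$. By Lemma 3.3(ii), $\|y_q^k\|\ge\exp(-c_2Q^k)$, and therefore
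$$\|x_q^k\|\ge\exp(-c_3Q^k)$$
for suitable constants $c_2,c_3$. Since $P^{1/p}>Q^{1/q}$, we get $\|x_p(N)\|=o(\|x_q(N)\|)$. The components of $x_q(N)$ being comparable, this completes the proof.

**REMARK 4.4.** The outcome may change at a fractional Hölder exponent. For $p=2$ and $q=5$ we have $\lambda_2=2+2\max(1,2\alpha)$. Hence $y_2(N)\le y_5(N)$ holds eventually for every system of class $\alpha$ if and only if $\alpha\ge3/4$. The numerical example in [1] is polynomial and irreducible, so that (iv) applies to it.

## 5. THE GAIN FROM ACCURATE ELIMINATION.

Let $I$ be a nonempty proper subset of the indices, and write $y=(y_I,\bar y)$. Accurate elimination solves the equations numbered by $I$ for the unknowns $y_I$; in [1], $I=\{1\}$. For $y\in S$, the system $F_I(\cdot,\bar y)$ satisfies (H) both on $\langle0,y_I\rangle$ and on $\langle0,y_I^0\rangle$. Denote its root by $g(\bar y)$, and put $Ey:=(g(\bar y),\bar y)$. Then $Ey\le y$. Also $Ey\in S$, since lowering $y_I$ does not decrease the remaining components of $F$.

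The Jacobian of the reduced system is a Schur complement of $F'$, whose inverse is the corresponding principal submatrix of $(F')^{-1}$. Moreover, $F_I$ vanishes at $Ey$. Therefore, as in the proof of Theorem 3.3 in [1], the reduced upper iterates, completed by means of $g$, are
$$w(0)=Ey^0,\qquad w(N+1)=ET_vw(N),\qquad v=w(p\lfloor N/p\rfloor).$$
Write $w^k:=w(kp)$ and $y^k:=y_p^k$. Lemma 2.1 gives $w^k\le y^k$, which is the comparison proved in [1]. The next theorem gives bounds in the opposite direction.

**THEOREM 5.1.** *Let $F$ satisfy (H), with $F'(y^*)$ irreducible, and let $p\ge1$.*

*(i) There is an integer $C$ such that $y^{2k+C}\le w^k$ for all $k$.*

*(ii) If $F$ is analytic, or if $F\in C^2$ and $F''(y^*)\ne0$, there is an integer $C$ such that $y^{k+C}\le w^k$ for all $k$.*

*(iii) For every $p$ there is such a system, of class $\infty$, with $n=2$ and $I=\{1\}$, for which $y^j\le w^k$ implies $j\ge2k$.*

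PROOF: We may suppose that $y^0\ne0$. For $y\in S$, the points $y$ and $Ey$ have a component in common. By Lemma 3.2,
$$(Ey)_i\ge c^2\|y\|\quad\text{for all }i.\tag{5.1}$$

(i) By (3.3) and (5.1), $T_vy\le Ey$ whenever $y\le v$ in $S$ and $v$ is small enough. Applying this to $T_vw$ gives $T_v^2w\le ET_vw$. Hence there is $k_0$ such that
$$\Phi_p^2(w^k)\le\Phi_{2p}(w^k)\le w^{k+1},\qquad k\ge k_0 .$$
By isotonicity, it now suffices to find $C$ with $y^C\le w^{k_0}$. If $w^{k_0}\ne0$, its components are positive, and $C$ exists because $y^j\to0$. Otherwise, by (5.1), $T_vw=0$ at some step with $0\ne w\le v$. Then (3.4) forces $\delta(v)=0$. Since $v$ has positive components, $y^j\le v$ for some $j$, and $y^{j+1}=0$ by (3.3).

(ii) If $\omega\equiv0$, then $y^1=0$. Otherwise $\omega(t)\asymp t^r$ for some $r\ge1$. In the $C^2$ case $r=1$, because the second partial derivatives at the root are nonnegative and not all zero. With $P:=1+pr$, Lemma 3.3(ii) and (5.1) give $L\ge1$ such that
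$$L\|y^{j+1}\|\le(L\|y^j\|)^P,\qquad\|w^{k+1}\|/L\ge(\|w^k\|/L)^P .$$
Choose $C$ with $L\|y^C\|\le c\|w^0\|/L$. Inductively, $L\|y^{k+C}\|\le c\|w^k\|/L$, and Lemma 3.2 yields $y^{k+C}\le w^k$.

(iii) Take a $C^\infty$ function $f$ of the form (4.1), and set
$$f_1:=\frac{y_1+f(y_1)}2-y_2,\qquad f_2:=2y_2-y_1,\qquad y^0:=(1,1/2),\quad x^0:=-y^0 .$$
Then (H) holds and $A$ is irreducible. We have $2f_1+f_2=f(y_1)$, and $f_2$ is linear. Hence a step for this system performs the scalar step for $f$ on the first component, and makes the second component equal to half of the first.

Since $f(t)\ge t$, we have $g(y_2)\le y_2$. Thus elimination after a step at least halves the first component, and
$$w_1^{k+1}\le\tfrac12\Phi_p(w_1^k),$$
where $\Phi_p$ is the scalar cycle. If $w_1^k\le s_{2k}$, then (4.2), with $i=2k+1$, gives $w_1^{k+1}\le0.65\,s_ia_i^p\le s_{2k+2}$. So $w_1^k\le s_{2k}$ for all $k$, whereas $y_1^j\ge1.2\,s_{j+1}$ by Lemma 4.1. Therefore $y^j\le w^k$ requires $j+1>2k$.

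## 6. A NUMERICAL EXAMPLE.

The following example completes the proof of Theorem 2.2; its iterates can be computed exactly. Suppose that $p$ does not divide $q$. Let $n:=p\lceil q/p\rceil+1$ and $e(i):=\min(i-1,q)$, and define
$$f_1:=y_1,\qquad f_i:=y_i-1+(1-y_{i-1})(1-y_{e(i)}),\quad2\le i\le n .$$
Take $x^0:=0$ and $y^0:=(1,\dots,1)$. On $[0,1]^n$ the Jacobian is isotone, unit lower triangular and nonpositive off the diagonal. Let $v^t$ be the vector consisting of $t$ zeros followed by ones. For $t<n$, $Fv^t$ is the $(t+1)$-th unit vector, while $F0=0$. In particular, (H) holds.

For $l\le t<n$, the solution of $F'(v^l)h=Fv^t$ has $h_i=0$ for $i\le t$ and $h_{t+1}=1$. For $i\ge t+2$,
$$h_i=(1-v^l_{e(i)})h_{i-1}=\begin{cases}0,&l<q,\\h_{i-1},&l\ge q.\end{cases}$$
Thus a step from $v^t$, with the Jacobian taken at $v^l$, leads to $v^{t+1}$ if $l<q$, and to the root if $l\ge q$. It follows that $y_q(q+1)=0$, whereas $y_p(N)=v^N\ne0$ for all $N\le p\lceil q/p\rceil$, and in particular for $N=q+1$. Table 6.1 shows the case $p=2$, $q=3$.

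TABLE 6.1

| $N$ | $y_2(N)$ | $y_3(N)$ |
|---|---|---|
| 0 | (1,1,1,1,1) | (1,1,1,1,1) |
| 1 | (0,1,1,1,1) | (0,1,1,1,1) |
| 2 | (0,0,1,1,1) | (0,0,1,1,1) |
| 3 | (0,0,0,1,1) | (0,0,0,1,1) |
| 4 | (0,0,0,0,1) | (0,0,0,0,0) |
| 5 | (0,0,0,0,0) | (0,0,0,0,0) |

This system is analytic, and the loss is transient, in agreement with Theorem 4.3(iv). Table 6.2 lists rounded values of $\sigma=pR/q$, the worst asymptotic number of steps with steplength $p$ needed to replace each step of the upper sequence with steplength $q$. An entry greater than 1 means that the class contains an equation on which more frequent updating falls behind permanently.

TABLE 6.2

| $(p,q)$ | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=\infty$ | analytic |
|---|---|---|---|---|---|
| (2,3) | 1.33 | 1.33 | 1.33 | 1.33 | 0.84 |
| (2,5) | 1.20 | 1.20 | 0.80 | 0.80 | 0.65 |
| (2,7) | 1.14 | 0.86 | 0.86 | 0.57 | 0.54 |
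| (9,10) | 1.80 | 1.80 | 1.80 | 1.80 | 0.94 |
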